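\documentclass[preprint,11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\yr}{y_{\rm ref}}
\newcommand{\ds}{\,\mathrm ds}

\begin{document}
\begin{frontmatter}

\title{A Short Error Analysis for Euler Discretizations of
Funnel-Controlled Dynamics with Scalar Input Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the results of Berger, Gernandt and Mitra on
explicit and implicit Euler for a fully actuated funnel-controlled system
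with locally Lipschitz drift and scalar positive input gain. As in their
work, the reference and the funnel boundary are bounded and Lipschitz, the
boundary is bounded away from zero, and the initial error lies in the funnel.
Both schemes keep the funnel margin of the exact solution at the nodes,
explicit Euler below a step-size threshold and implicit Euler for every step
size and every choice of roots in the funnel. After the singular gain is
clipped at this margin, one differential inequality for the Euler polygon
replaces the four error recursions of the original proof. It gives
first-order convergence on finite horizons and, under a dissipativity
condition, uniformly in time. All error constants are recovered, and two
step-size restrictions in the error bounds are removed.
\end{abstract}

\begin{keyword}
Funnel control \sep explicit Euler \sep implicit Euler \sep Euler polygon
\sep one-sided Lipschitz condition
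\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:introduction}

The aim of funnel control is to keep the tracking error $e=y-\yr$ of a plant
in a set chosen by the designer,
\[
  \mathcal F_\psi:=\{(e,t)\in\R^m\times\R_{\ge0}\mid \|e\|<\psi(t)\},
\]
by means of a gain that blows up at the boundary of this set. The method is
due to Ilchmann, Ryan and Sangwin~\cite{IRS}, and \cite{BIR} surveys its
development. Sampled-data and event-triggered controllers are treated
in~\cite{Lanza,SB}. The subject here is instead the numerical integration of
the continuous-time closed loop.

Berger, Gernandt and Mitra~\cite{BGM} studied this problem for
\begin{equation}\label{eq:system}
  \dot y(t)=f(y(t))+gu(t),\qquad u(t)=-\frac{e(t)}{\psi(t)-\|e(t)\|},
\end{equation}
with $g>0$ and a locally Lipschitz map $f:\R^m\to\R^m$. They showed that
explicit Euler with small steps stays away from the funnel boundary, and that
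implicit Euler can be solved with this property for every step size. For
small steps both schemes have order one on finite horizons. Under a
dissipativity condition the error bounds are uniform in time and the implicit
scheme is contractive. Their proof, the only one known to us, expands the
local error along the exact solution. It then solves four recursions, one for
each scheme and each kind of horizon, and each requires its own one-step
stability estimate.

We avoid these recursions by viewing the Euler polygon as an approximate
solution of the differential equation. This idea is classical. It goes back
to Cauchy and, with one-sided bounds, to Dahlquist~\cite{Dahlquist}; see
\cite[Sections~I.7 and~I.10]{HNW} and also \cite{DF,Karcher}. The version
closest to ours is \cite[Thm.~1]{LDCF}, for explicit Euler and a field without
singularities. It does not apply to~\eqref{eq:system} as it stands, because
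the polygon may leave the funnel between two nodes. We therefore clip the
gain at a level that neither the exact solution nor the nodes exceed.
Truncations that preserve monotonicity are a known tool, see for
instance~\cite{JS}. Here the truncation occurs only in the proof, and the
schemes are unchanged.

From~\cite{BGM} we keep the constants, the basic inequalities for the distance
to the boundary, the quotient estimate behind the constant $L_q$, the use of
Brouwer's theorem, and the standard contractivity computation. All these steps
are proved below. The only theorems used without proof are Brouwer's theorem
and the existence, uniqueness and continuation theorem for ordinary
differential equations.

\paragraph{Contributions}
Under the standing hypotheses of~\cite{BGM}, recalled in
Section~\ref{sec:sysclass}, we obtain the following.
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item Below the step-size threshold of~\cite{BGM}, explicit Euler keeps the
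  full continuous-time margin. The smaller auxiliary margin used there is not
  needed, and one clipping level serves both schemes.
\item Clearing the denominator in the implicit equation gives a fixed-point
  problem for a continuous map with compact support. This proves solvability
  without a coercivity estimate.
\item One error estimate implies all four convergence theorems of~\cite{BGM}
  with their constants. Under dissipativity, the uniform bound for explicit
  Euler holds up to the threshold in~(C1). The finite-horizon bound for
  implicit Euler holds for every step size and every choice of roots in the
  funnel.
\end{enumerate}

\paragraph{Organization}
Section~\ref{sec:sysclass} contains the continuous-time margin and the clipped
field. Section~\ref{sec:timedisc} proves the discrete margins and the error
estimate, and deduces the results of~\cite{BGM}. Two examples follow in
Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

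\paragraph{Notation}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and
inner product, $\overline B_R(0)$ for the closed ball of radius $R$, and
$\|\cdot\|_\infty$ for the essential supremum norm on $\R_{\ge0}$. Elements of
$W^{1,\infty}$ are identified with bounded Lipschitz functions.

\section{System class and continuous-time margin}\label{sec:sysclass}

Let $\yr\in W^{1,\infty}(\R_{\ge0},\R^m)$ and
$\psi\in W^{1,\infty}(\R_{\ge0},\R)$ with $\psi_-:=\inf\psi>0$. The \emph{gap}
of $(y,t)$ is $\psi(t)-\|y-\yr(t)\|$. On the set $\Omega$ of points with
positive gap, \eqref{eq:system} reads
\begin{equation}\label{eq:closed-loop}
  \dot y=V(y,t),\qquad
  V(y,t):=f(y)-\frac{g\,(y-\yr(t))}{\psi(t)-\|y-\yr(t)\|}.
\end{equation}
We fix an initial value $y_0$ with gap $d_0:=\psi(0)-\|y_0-\yr(0)\|>0$ and set
\begin{gather*}
  \psi_+:=\|\psi\|_\infty,\quad \Psi_1:=\|\dot\psi\|_\infty,\quad
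  Y_1:=\|\dot y_{\rm ref}\|_\infty,\quad
  K:=\overline B_{\|\yr\|_\infty+\psi_+}(0),\\
  M_f:=\max_{x\in K}\|f(x)\|,\quad A:=M_f+Y_1+\Psi_1,\\
  \eta_*:=\frac{g\psi_-}{A+g}\le\psi_-,\quad \eta_0:=\min\{d_0,\eta_*\}.
\end{gather*}
With a Lipschitz constant $L_f>0$ of $f$ on $K$, we also put
\begin{gather*}
  M_y:=M_f+\frac{g\psi_+}{\eta_0},\qquad M_e:=M_y+Y_1,\\
  L_q:=L_fM_y+g\left(\frac{M_e}{\eta_0}
       +\frac{\psi_+(\Psi_1+M_e)}{\eta_0^2}\right).
\end{gather*}
If $(y,t)$ has gap $d>0$, then $y\in K$, and $e=y-\yr(t)$ satisfies
\begin{equation}\label{eq:restoring}
  \frac{g\|e\|}{d}-A\ \ge\ \frac{g(\psi_--d)}{d}-A
  \ =\ \frac{A+g}{d}\,(\eta_*-d).
\end{equation}

The first result is the usual barrier argument of funnel control;
cf.~\cite{IRS} and \cite[Thm.~1]{BGM}.

\begin{theorem}[Continuous-time margin]\label{thm:continuous}
Equation~\eqref{eq:closed-loop} with $y(0)=y_0$ has a unique solution on
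$\R_{\ge0}$. Its gap satisfies $d(t)\ge\eta_0$, and hence
$\|u(t)\|\le\psi_+/\eta_0$, for all $t\ge0$.
\end{theorem}

\begin{proof}
Since $V$ is continuous and locally Lipschitz in $y$, there is a unique maximal
solution on some $[0,\omega)$, and its graph lies in no compact subset of
$\Omega$ \cite[\S10]{Walter}. Where $d<\eta_*$ we have $e\ne0$, so almost
everywhere on that set \eqref{eq:restoring} gives
\[
  \dot d=\dot\psi-\Bigl\langle\frac{e}{\|e\|},f(y)-\dot y_{\rm ref}\Bigr\rangle
  +\frac{g\|e\|}{d}\ge\frac{g\|e\|}{d}-A>0.
\]
Thus the locally Lipschitz function $d$ increases on every interval on which
$d<\eta_*$, and so $d\ge\min\{d_0,\eta_*\}=\eta_0$. For $\omega<\infty$ this
would confine the graph to a compact subset of $\Omega$. Hence $\omega=\infty$.
\end{proof}

We call $\mu\in\R$ a \emph{rate} if
\begin{equation}\label{eq:rate}
  \langle y-z,f(y)-f(z)\rangle\le\Bigl(\mu+\frac{g}{\psi_+}\Bigr)\|y-z\|^2
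  \qquad\forall\,y,z\in K.
\end{equation}
Every $\mu\ge L_f$ is a rate. The following condition is
\cite[Assumption~3]{BGM}, and it is in force only where we say so.

\begin{assumption}[Dissipativity]\label{ass:diss}
There is $\alpha>0$ such that $-\alpha$ is a rate.
\end{assumption}

For $0<\eta\le\psi_-$ we define the \emph{clipped field} on all of
$\R^m\times\R_{\ge0}$ by
\[
  V_\eta(y,t):=f(y)-\frac{g\,(y-\yr(t))}{\max\{\psi(t)-\|y-\yr(t)\|,\ \eta\}}.
\]
It agrees with $V$ at every point with gap at least $\eta$.

\begin{lemma}[One-sided bound for the clipped field]\label{lem:osl}
For every rate $\mu$, all $0<\eta\le\psi_-$, $t\ge0$ and $y,z\in K$,
\[
  \langle y-z,V_\eta(y,t)-V_\eta(z,t)\rangle\le\mu\|y-z\|^2.
\]
\end{lemma}

\begin{proof}
The function $a(\rho):=g/\max\{\psi(t)-\rho,\eta\}-g/\psi_+$ is nonnegative and
nondecreasing on $\R_{\ge0}$. For $\xi:=y-\yr(t)$ and $\zeta:=z-\yr(t)$, the
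Cauchy--Schwarz inequality therefore gives
\[
  \langle\xi-\zeta,a(\|\xi\|)\xi-a(\|\zeta\|)\zeta\rangle
  \ge\bigl(\|\xi\|-\|\zeta\|\bigr)
     \bigl(a(\|\xi\|)\|\xi\|-a(\|\zeta\|)\|\zeta\|\bigr)\ge0.
\]
Since $V_\eta(y,t)=f(y)-(g/\psi_+)\xi-a(\|\xi\|)\xi$, the claim follows
from~\eqref{eq:rate}.
\end{proof}

\section{Euler discretization}\label{sec:timedisc}

Let $h>0$ and $t_k:=kh$. We write the two schemes as
\begin{equation}\label{eq:Euler}
  y_{k+1}=y_k+hV(y_j,t_j),\qquad
  j=\begin{cases}k&\text{(explicit Euler)},\\
                 k+1&\text{(implicit Euler)}.\end{cases}
\end{equation}
Put $e_k:=y_k-\yr(t_k)$ and $d_k:=\psi(t_k)-\|e_k\|$. A value $y_k$ is
\emph{admissible} if $d_k>0$, and a sequence is admissible if all its values
are. For admissible $y_j$, equation~\eqref{eq:Euler} means
\[
  e_{k+1}=e_k-\frac{hg}{d_j}\,e_j+w_k,\qquad
  w_k:=hf(y_j)-\yr(t_{k+1})+\yr(t_k),
\]
which is the recursion of~\cite{BGM}. Note that $\|w_k\|\le h(M_f+Y_1)$.
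Collecting the two multiples of $e_j$ gives $(1-hg/d_k)e_k$ on the right in the
explicit case, and $(1+hg/d_{k+1})e_{k+1}$ on the left in the implicit case. If
this scalar factor is nonnegative, taking norms yields
\[
  \|e_{k+1}\|\le\|e_k\|-\frac{hg\|e_j\|}{d_j}+h(M_f+Y_1).
\]
With $\psi(t_{k+1})\ge\psi(t_k)-h\Psi_1$ and~\eqref{eq:restoring}, we obtain
\begin{equation}\label{eq:gap-step}
  d_{k+1}\ge d_k+\frac{h(A+g)}{d_j}\,(\eta_*-d_j)
\end{equation}
for every explicit step with $d_k\ge hg$ and every implicit step with
$d_{k+1}>0$.

\subsection{Explicit Euler}

\begin{proposition}[Full margin for explicit Euler]\label{prop:explicit}
If
\[
  0<h\le h_*:=\min\Bigl\{\frac{\eta_0}{g},\ \frac{\eta_*}{A+g}\Bigr\},
\]
then the explicit scheme is defined for all $k\in\N_0$, and $d_k\ge\eta_0$.
\end{proposition}

\begin{proof}
Suppose $d_k\ge\eta_0$, as holds for $k=0$. Then $d_k\ge hg$, so
\eqref{eq:gap-step} gives $d_{k+1}\ge d_k+\lambda(\eta_*-d_k)$ with
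$\lambda:=h(A+g)/d_k>0$. If $d_k\le\eta_*$, the right-hand side is at least
$d_k$. If $d_k>\eta_*$, then $\lambda\le1$, so it is a convex combination of
$d_k$ and $\eta_*$. In both cases $d_{k+1}\ge\eta_0$.
\end{proof}

\subsection{Implicit Euler}

\begin{proposition}[Solvability, margin and contractivity]\label{prop:implicit}
For every $h>0$ the implicit scheme has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every $y_k\in\R^m$ has an admissible successor $y_{k+1}$.
\item Every admissible sequence starting at $y_0$ satisfies $d_k\ge\eta_0$ for
  all $k\in\N_0$.
\item If $y_{k+1},z_{k+1}$ are admissible successors of $y_k,z_k\in\R^m$ and
  $\mu$ is a rate, then
  \[
    (1-h\mu)\|y_{k+1}-z_{k+1}\|\le\|y_k-z_k\|.
  \]
  In particular, the admissible successor is unique if $h\mu<1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Put $v:=\yr(t_{k+1})$, $c(\xi):=\max\{\psi(t_{k+1})-\|\xi\|,0\}$ and
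\[
  \Phi(\xi):=\frac{c(\xi)}{c(\xi)+hg}\,\bigl(y_k-v+hf(v+\xi)\bigr),
  \qquad\xi\in\R^m.
\]
This map is continuous with compact support, so it sends a large closed ball
into itself. By Brouwer's theorem it has a fixed point $\xi$. If $c(\xi)=0$,
then $\xi=\Phi(\xi)=0$, whereas $c(0)>0$. Hence $c(\xi)>0$, and multiplying
$\xi=\Phi(\xi)$ by $1+hg/c(\xi)$ gives \eqref{eq:Euler} for $y_{k+1}:=v+\xi$.

(ii) By~\eqref{eq:gap-step}, $d_{k+1}<\eta_*$ implies $d_{k+1}>d_k$. Thus
$d_{k+1}\ge\min\{d_k,\eta_*\}$ for all $k$.

(iii) Choose $\eta\in(0,\psi_-]$ below the gaps of both successors, so that
$V=V_\eta$ at both. For $\delta_i:=y_i-z_i$, equation~\eqref{eq:Euler} and
Lemma~\ref{lem:osl} give
$\|\delta_{k+1}\|^2\le\|\delta_k\|\|\delta_{k+1}\|+h\mu\|\delta_{k+1}\|^2$,
which implies the claim.
\end{proof}

\subsection{One error estimate for both schemes}

The \emph{Euler polygon} of a sequence $(y_k)$ is the function
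$p:\R_{\ge0}\to\R^m$ that is affine on each $[t_k,t_{k+1}]$ and satisfies
$p(t_k)=y_k$. With $y$ from Theorem~\ref{thm:continuous} and $e=y-\yr$, we have
$p(t_k)-y(t_k)=e_k-e(t_k)$.

\begin{theorem}[First-order error bound]\label{thm:main}
Let $(y_k)$ start at $y_0$ and be either the explicit Euler sequence with
$0<h\le h_*$ or any admissible implicit Euler sequence with $h>0$. Then, for
every rate $\mu$,
\begin{equation}\label{eq:main}
  \|p(t)-y(t)\|\le L_q\,h\int_0^t\exp(\mu s)\ds\qquad\forall\,t\ge0.
\end{equation}
At the nodes $t=t_k$, the factor $L_q$ can be replaced by $L_q/2$ if the scheme
is explicit and $\mu\ge0$, or if it is implicit and $\mu\le0$.
\end{theorem}

\begin{proof}
Let $W:=V_{\eta_0}$. The exact solution and all nodes have gap at least
$\eta_0$, by Theorem~\ref{thm:continuous} and
Propositions~\ref{prop:explicit} and~\ref{prop:implicit}. Hence, for
$t\in(t_k,t_{k+1})$ and $j$ as in~\eqref{eq:Euler},
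\[
  \dot y(t)=W(y(t),t),\qquad \dot p(t)=W(y_j,t_j),\qquad \|\dot p(t)\|\le M_y.
\]
Moreover, $p(t)\in K$ because $K$ is convex.

For such $t$ put $\sigma(t):=|t-t_j|$, $\xi:=p(t)-\yr(t)$ and
$c:=\max\{\psi(t)-\|\xi\|,\eta_0\}$. Using $d_j=\max\{d_j,\eta_0\}$ in the last
estimate, we get in turn
\[
  \|p(t)-y_j\|\le M_y\sigma,\qquad \|\xi-e_j\|\le M_e\sigma,\qquad
  |c-d_j|\le(\Psi_1+M_e)\sigma.
\]
Since $c,d_j\ge\eta_0$ and $\|e_j\|\le\psi_+$, the defect
\[
  W(p(t),t)-\dot p(t)
  =f(p(t))-f(y_j)-g\Bigl(\frac{\xi-e_j}{c}+\frac{d_j-c}{c\,d_j}\,e_j\Bigr)
\]
has norm at most $L_q\sigma(t)$.

The function $r:=\|p-y\|$ is locally Lipschitz with $r(0)=0$. Almost everywhere
on $\{r>0\}$, Lemma~\ref{lem:osl} gives
\[
  \dot r=\Bigl\langle\frac{p-y}{r},W(p,t)-W(y,t)\Bigr\rangle
        +\Bigl\langle\frac{p-y}{r},\dot p-W(p,t)\Bigr\rangle
  \le\mu r+L_q\sigma.
\]
The bound $\dot r\le\mu r+L_q\sigma$ also holds almost everywhere on $\{r=0\}$,
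where $r$ is minimal and so $\dot r=0$. Multiplying by $\exp(-\mu t)$ and
integrating, we find
\begin{equation}\label{eq:weighted}
  r(t)\le L_q\int_0^t\varphi(s)\sigma(s)\ds,\qquad
  \varphi(s):=\exp(\mu(t-s)).
\end{equation}
As $\sigma\le h$, this proves~\eqref{eq:main}.

The factor $1/2$ comes from Chebyshev's integral inequality. On a grid interval
$I$ with midpoint $\bar s$, the affine function $\sigma$ has mean
$\sigma(\bar s)=h/2$. In the two stated cases $\varphi$ and $\sigma$ are
monotone in opposite directions on $I$, so
\[
  \int_I\varphi\,\Bigl(\sigma-\frac h2\Bigr)\ds
  =\int_I\bigl(\varphi-\varphi(\bar s)\bigr)\bigl(\sigma-\sigma(\bar s)\bigr)\ds
  \le0.
\]
For $t=t_k$ we may therefore replace $\sigma$ by $h/2$ in~\eqref{eq:weighted}.
\end{proof}

The results of~\cite{BGM} now follow by choosing $\mu$. To state them with their
original constants, fix $0<\eta_{\rm E}<\eta_0$ and let
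\[
  \overline h_{\rm E}:=\min\Bigl\{\frac{\eta_{\rm E}}{g},
     \frac{\eta_*-\eta_{\rm E}}{A}\Bigr\},\qquad
  L_F(\eta):=L_f+g\Bigl(\frac1\eta+\frac{\psi_+}{\eta^2}\Bigr),
\]
where the second entry of the minimum is omitted if $A=0$. The numbers
$L_{\rm E}:=L_F(\eta_{\rm E})$ and $L_{\rm I}:=L_F(\eta_0)$ exceed $L_f$, so
they are rates.

\begin{corollary}[The results of Berger, Gernandt and Mitra]\label{cor:BGM}
Let $T>0$.
\begin{enumerate}[label=(\alph*)]
\item For $0<h\le\overline h_{\rm E}$, the explicit scheme is defined for all
  $k$, satisfies $d_k\ge\eta_0>\eta_{\rm E}$, and
  \[
    \|e_k-e(t_k)\|\le\frac{L_q}{2L_{\rm E}}\bigl(\exp(L_{\rm E}T)-1\bigr)h
    \qquad(t_k\le T).
  \]
  Under Assumption~\ref{ass:diss}, also $\|e_k-e(t_k)\|\le L_qh/\alpha$ for all
  $k\in\N_0$.
\item For every $h>0$, admissible implicit sequences starting at $y_0$ exist.
  Each of them satisfies $d_k\ge\eta_0$ for all $k$, and
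  \[
    \|e_k-e(t_k)\|\le\frac{L_q}{2L_{\rm I}}\bigl(\exp(2L_{\rm I}T)-1\bigr)h
    \qquad(t_k\le T).
  \]
  For $h\le1/(2L_{\rm I})$ there is only one such sequence.
\item Under Assumption~\ref{ass:diss} and for every $h>0$, admissible implicit
  successors are unique, and each step multiplies the distance between two
  admissible sequences by at most $(1+h\alpha)^{-1}$. The sequence starting at
  $y_0$ satisfies
  \[
    \|e_k-e(t_k)\|\le\frac{L_q}{2\alpha}\,h\qquad\forall\,k\in\N_0.
  \]
  In particular, the nodal error is at most $\delta$ if $h\le2\alpha\delta/L_q$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $h\le\overline h_{\rm E}$, then $hg\le\eta_{\rm E}<\eta_0$ and
$hA\le\eta_*-\eta_{\rm E}$. Adding gives $h(A+g)\le\eta_*$, so $h\le h_*$.
Existence and the margins now follow from Propositions~\ref{prop:explicit}
and~\ref{prop:implicit}. Uniqueness and contractivity follow from
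Proposition~\ref{prop:implicit}(iii), with $\mu=L_{\rm I}$ in~(b) and
$\mu=-\alpha$ in~(c). The four error bounds are, in order,
Theorem~\ref{thm:main} with $\mu=L_{\rm E},\,-\alpha,\,2L_{\rm I},\,-\alpha$,
where the first and the last use the factor $1/2$.
\end{proof}

\begin{remark}[Comparison of the statements]
Part~(a) contains Theorems~8, 10 and~11 of~\cite{BGM}. Parts~(b) and~(c),
together with Proposition~\ref{prop:implicit}, contain Proposition~12,
Theorem~14, Lemma~15 and Theorem~16 there. In~\cite{BGM}, the uniform bound
in~(a) also requires $h\le\alpha/L_{\rm E}^2$, and the error bound in~(b)
requires $h\le1/(2L_{\rm I})$. Both conditions come from one-step stability
estimates, which Theorem~\ref{thm:main} does not use. One may also take
$\mu=L_f-g/\psi_+$ in~\eqref{eq:main}. Unlike $L_{\rm E}$ and $L_{\rm I}$, this
exponent does not depend on the margin.
\end{remark}

\section{Examples}\label{sec:examples}

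Two examples with $m=1$, $g=1$ and $\psi\equiv1$ illustrate the roles of the
clipping and of the threshold $h_*$.

First take $f\equiv0$, $\yr(t)=2\sin(2\pi t)$, $y_0=0$ and $h=1$. The sequence
$y_k\equiv0$ is an admissible solution of the implicit scheme, but
$|p(1/4)-\yr(1/4)|=2$. Thus the polygon crosses the singularity of $V$, and its
defect has to be measured with a modified field. For small steps this does not
happen. In the general setting of Theorem~\ref{thm:main}, the gap of $p$ has
Lipschitz constant $\Psi_1+M_e$ and is at least $\eta_0$ at the nodes. It is
therefore positive for all $t$ if $h<2\eta_0/(\Psi_1+M_e)$.

Next take $f\equiv1$, $\yr\equiv0$ and $y_0=1-d_0$ with $1/2<d_0<1$. Then
$A=1$, $\eta_0=\eta_*=1/2$ and $h_*=1/4$. One explicit step gives
\[
  d_1-\frac12=\Bigl(d_0-\frac12\Bigr)\Bigl(1-\frac{2h}{d_0}\Bigr).
\]
For every $h>h_*$ this is negative when $d_0$ is close to $1/2$. Hence no step
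size above $h_*$ preserves the margin $\eta_0$ for all these initial values.

\section{Conclusion}\label{sec:conclusion}

The exact solution, explicit Euler with $h\le h_*$, and admissible implicit
Euler with any step size share the margin $\eta_0$. Clipping the gain at this
margin gives a field that is defined along the whole Euler polygon and keeps the
one-sided Lipschitz bound. One differential inequality then yields the
finite-horizon error bounds of~\cite{BGM} and, under Assumption~\ref{ass:diss},
the uniform ones.

The system class is that of~\cite{BGM}. The scalar input gain is used in the
margin estimates, in the map $\Phi$ and in Lemma~\ref{lem:osl}, and we make no
claim for matrix gains or higher relative degree. Between the nodes,
\eqref{eq:main} concerns the numerical interpolant and not a plant driven by a
held input.

\end{document}
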